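# Necessary and sufficient conditions for optimality for convex parabolic differential inclusions with a constant tangent cone, and duality

Claude

*Autonomous unpublished manuscript*

**Abstract** Mahmudov's conjugate inclusion is sufficient for optimality in convex problems for parabolic differential inclusions. For systems in a smooth bounded cylinder we prove that a generalized form of it is both necessary and sufficient. This form is restricted to a subspace determined by an ordinary differential inclusion, and it admits a measure term and a singularity at the initial time. We assume that the cone of tangent directions is uniformly constant along one admissible solution. No interior point is required, and the assumption holds for every autonomous closed convex mapping with $0\in a(0)$ and zero data. For two autonomous classes we also prove density of smooth variations and strong duality with attainment.

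**AMS Subject Classifications:** 49K20, 49N15, 35R70

**Keywords** Multivalued mapping · Locally conjugate mapping · Necessary conditions · State constraints · Duality

## 1 Introduction

A differential inclusion with convex graph describes at once the dynamics of a system and its control, state and mixed constraints. For inclusions of parabolic type, Mahmudov [1, Theorems 3.1 and 3.3] proved that an admissible solution is optimal if a conjugate inclusion, written with the locally conjugate mapping (LCM), has a classical solution. His equality of the direct and dual values presupposes such a solution. Related work [2–4] gives necessary conditions for discrete inclusions and sufficient conditions for the continuous problem.

Necessary conditions under state constraints involve measures [5]. For parabolic control problems their normal form is usually obtained from an interior-point or stability hypothesis, sometimes weakened [6–8], or from a special structure of the constraints [9]. The standard interior-point hypothesis fails as soon as the initial or boundary values touch the state constraint.

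The paper has two parts. In the first we prove a necessary and sufficient condition (Theorem 3.1) for systems of any size and in any space dimension. The domain and coefficients are smooth, and the same operator acts on all components. We assume that the cone of tangent directions along one admissible solution is constant, in the uniform sense (K) stated below. The cone may have any dimension, the mapping need not be bounded or Lipschitz, and the state constraint may be active everywhere. The key step shows that an interior point always appears in the span $V$ of the states reachable by an ordinary differential inclusion. Theorem 3.2 gives two criteria for (K).

In the second part we treat autonomous problems in which either an admissible solution moves continuously inside one face of the graph, or the initial values are rest points and the boundary values are zero (with a nonpositive zero-order coefficient). We prove that there is no duality gap and that a finite dual value is attained. Theorem 3.3 carries these results over to the classical solutions used in [1], provided the reference solution is classical.

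Several ideas come from elsewhere. Passing to $V$ is a form of the facial reduction of Borwein and Wolkowicz [10]. Once an interior point is available, multipliers are obtained by the usual perturbation argument, with singular parts treated as in [11]. Averaging with a scalar kernel goes back to the theory of invariant convex sets [12], and our condition at $t=0$ is modelled on infinite-horizon transversality [13]. Reachability for convex processes was studied under domain conditions in [14, 15]. Lemma 2.1 uses no such condition.

Examples at the end of Sect. 4 show that the subspace, the singularity and the uniformity in (K) cannot be omitted.

## 2 Preliminary facts and statement of the problem

A multivalued mapping $a$ of $\mathbb R^n$ is *convex* if its graph is convex. At $(x,v)\in\operatorname{gph}a$ the cone of tangent directions is $\operatorname{cone}(\operatorname{gph}a-(x,v))$. As in [1], the LCM and the function $\Omega_a$ are

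$$a^*(v^*;(x,v))=\{\mu:\langle\mu,x'-x\rangle\le\langle v^*,v'-v\rangle\ \text{ for all }(x',v')\in\operatorname{gph}a\},$$
$$\Omega_a(\mu,v^*)=\inf\{\langle v^*,v\rangle-\langle\mu,x\rangle:(x,v)\in\operatorname{gph}a\}.$$

We write $g^*$ for the conjugate function, $\operatorname{ri}$ for the relative interior and $\mathbb B$ for the closed unit ball of $\mathbb R^{2n}$.

Let $G\subset\mathbb R^d$ be a bounded connected open set with $C^\infty$ boundary, $D=(0,1)\times G$ and $z=(t,\tau)$. Let

$$Lx=\sum_{i,j}\partial_i(d_{ij}(\tau)\partial_jx)+\sum_ib_i(\tau)\partial_ix+c(\tau)x$$

be uniformly elliptic, with scalar coefficients in $C^\infty(\overline G)$, and put $P=\partial_t-L$. We study the problem

$$I(x)=\int_Dg(x(z),z)\,dz\to\inf,\tag{1}$$
$$Px(z)\in a(x(z),z),\tag{2}$$
$$x(0,\cdot)=\alpha,\qquad x=\beta\ \text{ on }(0,1)\times\partial G.\tag{3}$$

Here $g$ is continuous on $\mathbb R^n\times\overline D$ and convex in $x$. The set $\operatorname{gph}a(\cdot,z)$ is closed, convex and measurable in $z$. The data are continuous and compatible. The sign convention of [1] is recovered by changing the signs of $a$ and of the conjugate variable.

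A function $x\in C(\overline D;\mathbb R^n)$ is *admissible* if $Px\in L^\infty$, (2) holds almost everywhere, and (3) holds. A *classical solution* of (2), (3) belongs to $C^{1,2}(D)\cap C(\overline D)$. We put $jx=(x,Px)$, and $j\omega=(\omega,\omega')$ for functions of time alone.

Let $\delta>0$ be the principal Dirichlet eigenfunction, with $L\delta=-\lambda_1\delta$ and $\max\delta=1$. It is comparable to the distance to $\partial G$, and $h=e^{-\lambda_1t}\delta$ satisfies $Ph=0$. We use two standard facts [16, 17].

**(F1)** The Dirichlet semigroup $E_t$ of $L$ is strongly continuous on $C_0(G)$. Its kernel $k(t,\tau,\sigma)$ is smooth on $(0,\infty)\times\overline G\times\overline G$, vanishes if $\tau$ or $\sigma$ is in $\partial G$, and has a Gaussian upper bound for $t\le1$. Moreover $E_t1\le e^{t\max c}$, and $k(t,\tau,\sigma)\ge c_t\delta(\tau)\delta(\sigma)$ with $c_t>0$.

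**(F2)** For $f\in L^\infty(D)$, the function $Tf=\int_0^tE_{t-r}f(r)\,dr$ is the unique continuous solution of $Pw=f$ with zero data. Fix $p>d+2$. Then $Tf\in W^{1,2}_p(D)$, the quotient $Tf/\delta$ extends continuously to $\overline D$, and

$$\|Tf(t)/\delta\|_\infty\le\mathrm{const}\,\|f\|_{L^p((0,t)\times G)}.$$

Our hypothesis is the following.

**(K)** *There are an admissible solution $y$, a compact convex set $C\subset\mathbb R^{2n}$ containing $0$, and numbers $\theta_s>0$, $0<s<1$, such that the sets $\Gamma(z)=\operatorname{gph}a(\cdot,z)-jy(z)$ satisfy, almost everywhere,*

$$\Gamma(z)\cap\mathbb B\subset C,\qquad \theta_s\delta(\tau)C\subset\Gamma(z)\ \text{ for }t\ge s.$$

Thus the cone of tangent directions along $y$ equals $\operatorname{cone}C$. The second inclusion may degenerate linearly at the lateral boundary and arbitrarily fast at $t=0$.

An *arc* is a Lipschitz function $\omega:(-\infty,b]\to\mathbb R^n$, $b>0$, that vanishes for $t\le0$ and satisfies $j\omega\in\kappa C$ almost everywhere for some $\kappa>0$. Define

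$$V=\text{the linear span of all values of all arcs}.\tag{4}$$

Sums, nonnegative multiples and delays of arcs are arcs. So are their convolutions with smooth probability densities supported in $(0,\infty)$.

**Lemma 2.1** *For every $s\in(0,1)$ there are an arc $\gamma$ defined up to time $1$, a linear map $A:V\to V$ and $\kappa,\rho>0$ such that*

$$j\gamma(t)+(e,Ae)\in\kappa C\quad\text{for a.e. }t\in[s,1]\text{ and all }e\in V,\ |e|\le\rho.$$

*Proof* We first show that $V$ is spanned in arbitrarily short time. The values $\omega(r)$ of arcs defined beyond time $r$ form a convex cone. Let $V_r$ be its span. By delay, $V_r$ is nondecreasing in $r$, so it equals a fixed subspace $V_0$ on some interval $(0,2r_0]$.

Suppose an arc $\omega$ leaves $V_0$, and let $r$ be the largest time with $\omega([0,r])\subset V_0$. Write $\omega(r)=\omega_1(r_0)-\omega_2(r_0)$, where the arcs $\omega_i$ are defined beyond $r_0$. Put

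$$\widehat\omega(t)=\omega_1(t)\ \ (t\le r_0),\qquad\widehat\omega(t)=\omega_2(t)+\omega(t-r_0+r)\ \ (r_0\le t\le r_0+\varepsilon).$$

For small $\varepsilon$ this is an arc, and both $\widehat\omega$ and $\omega_2$ take values in $V_0$ on $(r_0,r_0+\varepsilon)$. Then $\omega$ stays in $V_0$ beyond $r$, a contradiction. Hence $V_r=V$ for all $r>0$.

Let $J$ be the set of points $j\omega(t)$, where $\omega$ is a smooth arc and $0<t<\min(s,b)$. Using delays we see that $J$ is a convex cone. Its span $\Lambda$ lies in $V\times V$. By the first step and convolution, the first projection of $\Lambda$ is $V$. Choose a linear map $A:V\to V$ whose graph lies in $\Lambda$. Every compact subset of $\operatorname{ri}J$ lies in a multiple of $C$, because it is covered by finitely many simplices with vertices in $J$.

Choose a smooth arc $\omega$ with $j\omega\in\operatorname{ri}J$ on an interval $[r,r+\varepsilon]\subset(0,s)$. After time $r+\varepsilon$, replace it by the solution of $\omega'=A\omega$. The result need not be an arc, but $j\omega$ stays in $\Lambda$. Set

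$$\gamma=\sum_{i=0}^mN^i\omega(\cdot-i\varepsilon),\qquad m\varepsilon\ge1.$$

For $t\le r$, every term of $j\gamma(t)$ lies in a multiple of $C$. For $t\in[r+i\varepsilon,r+(i+1)\varepsilon]$, $t\le1$, this remains true of the terms with index greater than $i$. Add $(e,Ae)$ to the other terms and divide by $N^i$. We get $j\omega(t-i\varepsilon)$ plus an element of $\Lambda$ of size $O(1/N+\rho)$. For large $N$ and small $\rho$ this lies in a fixed compact subset of $\operatorname{ri}J$. The lemma follows. ∎

Define the restricted mapping $a_V$ by

$$\operatorname{gph}a_V(\cdot,z)=jy(z)+\bigl(\Gamma(z)\cap(V\times V)\bigr).$$

A *pair* is a measurable selection $(\xi,v)$ of this graph with $(\xi-y)/\delta$ and $v$ bounded. Let $\mathcal D$ be the set of first components of pairs. Let $Y_s$ consist of the functions in $L^\infty(D;V)$ that vanish for $t<s$, and let $Y=\bigcup_{s>0}Y_s$.

**Lemma 2.2** *Suppose (K) holds.*

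*(i) For every admissible $x$, the function $x-y$ takes values in $V$. Hence $jx$ is a pair.*

*(ii) For every $s\in(0,1)$ there are an admissible $x_s$ and $\rho>0$ such that $x_s+\delta\eta\in\mathcal D$ whenever $\eta\in Y_s$ and $\|\eta\|_\infty\le\rho$.*

*Proof* (i) Let $w=x-y$. Since $jw$ is a bounded selection of $\Gamma$, it lies in a fixed multiple of $C$. Take $t_0\in(0,1]$ and $0\le\psi\in C_c^\infty(G)$. Put $q(t)=E^*_{t_0-t}\psi\ge0$ and $\omega(t)=\int_Gwq\,d\tau$. Green's formula gives $j\omega=\int_Gq\,jw\,d\tau$, so $\omega$ is an arc. Thus $\int_Gw(t_0)\psi\in V$ for all such $\psi$, and $w$ is $V$-valued. Boundedness of $w/\delta$ follows from (F2).

(ii) Apply Lemma 2.1 with $s/2$ and put $x_s=y+\varepsilon h\gamma(t-s/2)$. Since $Ph=0$,

$$jx_s-jy=\varepsilon h\,j\gamma(t-s/2).$$

This vanishes for $t<s/2$. For small $\varepsilon$ it lies in $\theta_{s/2}\delta C\subset\Gamma(z)$ afterwards, so $x_s$ is admissible. For $t\ge s$ the inclusion persists after adding $\varepsilon h(e,Ae)$ with small $e\in V$. Take $e=\delta\eta/(\varepsilon h)$. ∎

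We now define generalized solutions of the conjugate equation. Put $D_+=(0,1]\times\overline G$ and $C_c=C_c(D_+;V)$. A *conjugate triple* for $u^*\in L^1(D;\mathbb R^n)$ consists of functions $x^*,\mu:D\to V$ and a $V$-valued Radon measure $\nu$ on $D_+$. We require that $x^*$ and $\delta\mu$ be integrable on every $(s,1)\times G$, $s>0$, and that

$$\int_D\langle x^*,Pw\rangle=\int_D\langle u^*+\mu,w\rangle+\int_{D_+}\langle w/\delta,d\nu\rangle\qquad(w=Tf,\ f\in Y).\tag{5}$$

This is the weak form of $-x^*_t-L^*x^*=u^*+\mu+\nu/\delta$, projected on $V$. The terminal and lateral values of $x^*$ are zero unless $\nu$ charges those parts of the boundary. For admissible $x$ put

$$\Delta(x)=\int_D\sup_{(\xi,v)\in\operatorname{gph}a_V(\cdot,z)}\bigl[\langle\mu,\xi-x\rangle-\langle x^*,v-Px\rangle\bigr]dz+\sup_{\substack{\eta\in C_c\\x+\delta\eta\in\mathcal D}}\int\langle\eta,d\nu\rangle.$$

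Both terms are nonnegative.

**Lemma 2.3** *Suppose (K) holds, $u^*\in L^1$, and the infimum $m$ of $\int_D\langle u^*,x\rangle$ over admissible $x$ is finite. Then $u^*$ has a conjugate triple such that*

$$\Delta(x)\le\int_D\langle u^*,x\rangle-m\quad\text{for every admissible }x.\tag{6}$$

*Proof* For $\eta\in Y$ let

$$\Phi(\eta)=\inf\Bigl\{\int_D\langle u^*,x\rangle:\ x\in y+TL^\infty(D;V),\ (x+\delta\eta,Px)\text{ is a pair}\Bigr\}.$$

This function is convex, and $\Phi(0)=m$ by Lemma 2.2(i). We claim that it is bounded above near $0$ in each $Y_s$.

Let $(e_i)$ be an orthonormal basis of $V$. Lemma 2.2(ii) gives pairs $(x_s\pm\rho\delta e_i1_{t\ge s},Px_s+f_i^\pm)$ with $f_i^\pm\in Y_s$. Put

$$f(z,e)=\rho^{-1}\sum_i\bigl(\langle e,e_i\rangle_+f_i^+(z)+\langle e,e_i\rangle_-f_i^-(z)\bigr).$$

By convexity, $(x_s+\delta e,Px_s+f(z,e))\in\operatorname{gph}a_V$ for $t\ge s$ and $\sum_i|\langle e,e_i\rangle|\le\rho$. The function $f$ is uniformly Lipschitz in $e$. By (F2), successive approximation and Gronwall's inequality, the equation $w=Tf(\cdot,w/\delta+\eta)$ has a solution with $w/\delta\in Y_s$ and $\|w/\delta\|_\infty\le\mathrm{const}\,\|\eta\|_\infty$. For small $\eta\in Y_s$, the function $x_s+w$ competes in $\Phi(\eta)$. This proves the claim.

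So $0$ is an algebraic interior point of $\{\Phi<\infty\}$. The Hahn–Banach theorem gives a linear functional $\ell$ on $Y$ with $\Phi\ge m+\ell$, and $\ell$ is bounded on each $Y_s$. By (F2), the functional $f\mapsto\int\langle u^*,Tf\rangle+\ell(Tf/\delta)$ is $L^p$-continuous on each $Y_s$. It therefore equals $\int\langle x^*,f\rangle$ for one $V$-valued function $x^*$, integrable away from $t=0$.

Let $x$ be admissible, and let $(\xi,v)$ be a pair equal to $jx$ near $t=0$. With $w=T(v-Px)$, the function $x+w$ competes in $\Phi((\xi-x-w)/\delta)$. Hence

$$\int_D\langle u^*,x\rangle-m\ge\ell\bigl((\xi-x)/\delta\bigr)-\int_D\langle x^*,v-Px\rangle.\tag{7}$$

By the Yosida–Hewitt theorem [18], on $Y_s$ there is a unique decomposition $\ell(\eta)=\int\delta\langle\mu,\eta\rangle+\ell_0(\eta)$, where $\delta\mu$ is integrable and $\ell_0(\eta)=\ell_0(1_{N_i}\eta)$ for some sets with $|N_i|\to0$. Uniqueness makes these decompositions consistent in $s$. Let $\nu$ represent $\ell_0$ on $C_c$. Then (5) holds.

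Take $\eta\in C_c$ with $x+\delta\eta\in\mathcal D$, and complete $x+\delta\eta$ to a pair equal to $jx$ near $t=0$. Apply (7) to the pair that equals this one on $N_i$ and equals $(\xi,v)$ elsewhere, with $s$ small enough for both. In the limit,

$$\int_D\langle u^*,x\rangle-m\ge\int_D\bigl[\langle\mu,\xi-x\rangle-\langle x^*,v-Px\rangle\bigr]+\int\langle\eta,d\nu\rangle.$$

Finally, $\operatorname{gph}a_V$ has a pointwise dense sequence of measurable selections $(\xi_i,v_i)$ [19, Ch. 14]. At each $z$, maximize the last integrand in brackets over $jx(z)$ and those $(\xi_i,v_i)(z)$, $i\le l$, for which $t\ge1/l$ and $|\xi_i-y|/\delta+|v_i|\le l$. This defines a pair. Monotone convergence as $l\to\infty$ gives (6). ∎

We need one more fact. The functional $I$ is finite and continuous on $L^\infty$. Its conjugate equals $\int g^*(u^*,z)\,dz$ on $L^1$ and $+\infty$ on the rest of $(L^\infty)^*$ [11]. Hence, if $\inf I$ is finite, Fenchel's theorem gives $u^*\in L^1$ with

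$$\inf I=\inf_x\int_D\langle u^*,x\rangle-\int_Dg^*(u^*,z)\,dz.\tag{8}$$

Both infima are over admissible solutions, and both terms on the right are finite.

## 3 Necessary and sufficient conditions for optimality for parabolic differential inclusions

**Theorem 3.1** *Suppose (K) holds, and let $V$ be the subspace (4). An admissible solution $\tilde x$ is optimal in problem (1)–(3) if and only if there are $u^*\in L^\infty$ and a conjugate triple $(x^*,\mu,\nu)$ for $u^*$ such that*

*(a) $\mu(z)\in a_V^*(x^*(z);j\tilde x(z),z)$ and $u^*(z)\in\partial g(\tilde x(z),z)$ almost everywhere;*

*(b) $\int\langle\eta,d\nu\rangle\le0$ for all $\eta\in C_c$ with $\tilde x+\delta\eta\in\mathcal D$;*

*(c) $\liminf_{s\downarrow0}\Theta_s(x-\tilde x)\ge0$ for every admissible $x$, where*

$$\Theta_s(w)=\frac1s\int_s^{2s}\!\!\int_G\langle x^*,w\rangle\,d\tau\,dt.$$

*Proof* Let $\chi_s(t)$ equal $0$ for $t\le s$ and $1$ for $t\ge2s$, and be linear in between. For admissible $x$ put $w=x-\tilde x$. Testing (5) with $\chi_sw$ gives

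$$\int_D\chi_s\langle u^*,w\rangle-\Theta_s(w)=\int_D\chi_s\bigl[\langle x^*,Pw\rangle-\langle\mu,w\rangle\bigr]-\int\chi_s\langle w/\delta,d\nu\rangle.\tag{9}$$

Pointwise convex combinations of pairs are pairs. So $\tilde x+\chi_sw$ and $x-\chi_sw$ belong to $\mathcal D$.

Suppose (a)–(c) hold. By (a) and (b), the right side of (9) is nonnegative. Letting $s\downarrow0$ and using (c), we obtain

$$I(x)-I(\tilde x)\ge\int_D\langle u^*,w\rangle\ge0.$$

Conversely, let $\tilde x$ be optimal and choose $u^*$ as in (8). Young's inequality shows that $u^*\in\partial g(\tilde x,z)$ almost everywhere and that $\tilde x$ minimizes $\int\langle u^*,x\rangle$. In particular $u^*$ is bounded. For the triple of Lemma 2.3 we have $\Delta(\tilde x)=0$, which gives (a) and (b).

By the definition of $\Delta$, the right side of (9) is at most $\Delta(x)$. By (6), $\Delta(x)\le\int\langle u^*,w\rangle$. Therefore

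$$\Theta_s(w)\ge-\int_D(1-\chi_s)\langle u^*,w\rangle\longrightarrow0,$$

which is (c). ∎

**Remark 3.1** Since $|x-\tilde x|\le\mathrm{const}\cdot t$, condition (c) is automatic when $x^*\in L^1(D)$. A solution of the conjugate problem of [1] in $C^{1,2}(\overline D)$, projected on $V$, satisfies (a)–(c) with $\nu=0$. If $a$ is autonomous and $V=\mathbb R^n$, then (b) forces $\nu$ to be carried by the set where $\tilde x$ lies on the boundary of $\operatorname{dom}a$.

**Remark 3.2** Condition (K) entered only through the conclusions of Lemma 2.2. These also hold, with $V=\mathbb R^n$, in the familiar Slater case, where all uniformly small perturbations of some admissible state have bounded velocity selections. So the criterion covers that case too.

We next verify (K) for autonomous mappings.

**Theorem 3.2** *Let $a$ be independent of $z$. Then (K) holds in each of the following cases.*

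*(A) For some admissible $y$, the values of $jy$ lie in a compact subset of $\operatorname{ri}F$, where $F$ is a face of $\operatorname{gph}a$ of any dimension.*

*(B) We have $c\le0$, $\beta=0$ and $0\in a(0)$. The values of $\alpha$ lie in a compact convex set $M$, and their convex hull meets $\operatorname{ri}M$. For some $N$, every point of $M$ is the initial value of a solution of $\omega'\in a(\omega)$ on $[0,\infty)$ that stays in $M$ and has $|\omega'|\le N$.*

Every point of a convex set lies in the relative interior of a face. So (A), with $y=0$, includes every problem with $0\in a(0)$ and zero data. In (B), nothing is assumed about $a$ outside $M$.

*Proof* It is enough to find an admissible $y$, a compact convex set $Z\subset\operatorname{gph}a$ and $j_0\in\operatorname{ri}Z$ such that, for each $s$,

$$jy(z)\in\lambda j_0+(1-\lambda)Z,\qquad\lambda=\theta_s\delta(\tau)\le1,\quad t\ge s.\tag{10}$$

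Indeed, (10) gives $\lambda(\operatorname{gph}a-j_0)\subset\Gamma(z)$. There is also $\kappa\in(0,1)$ with $j_0\in\kappa j+(1-\kappa)Z$ for all $j\in Z$, which gives $\kappa\Gamma(z)\subset\operatorname{gph}a-j_0$. Thus (K) holds with $C=\mathbb B\cap\kappa^{-1}(\operatorname{gph}a-j_0)$.

Any compact subset of $\operatorname{ri}Z$ lies in $\lambda j_0+(1-\lambda)Z$ for all small $\lambda$. In case (A) we therefore take for $Z$ a compact convex neighbourhood, in $F$, of the given compact set.

In case (B), let $\Sigma$ be the set of all solutions described there. It is convex, contains $0$, and is invariant under forward shifts and their averages. It is compact for locally uniform convergence, so there is a Borel choice $\xi\mapsto\omega_\xi\in\Sigma$ with $\omega_\xi(0)=\xi$.

Let $Z$ be the closure of the convex set $\{j\omega(0):\omega\in\Sigma\text{ smooth}\}$. Then $0\in Z\subset\operatorname{gph}a$, and $j\omega\in Z$ almost everywhere for all $\omega\in\Sigma$. With $W=\operatorname{span}M$, the span of $Z$ lies in $W\times W$ and projects onto $W$. Hence it contains the graph of a linear map $A:W\to W$.

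Choose a smooth $\omega\in\Sigma$ with $j\omega\in\operatorname{ri}Z$ on some $[0,\varepsilon]$, and extend it to negative times by $\omega'=A\omega$. Put

$$\bar\omega=(1-r)\sum_{i=0}^mr^i\omega(\cdot-i\varepsilon),\qquad m\varepsilon\ge1.$$

On $[i\varepsilon,(i+1)\varepsilon]$ the terms of index less than $i$ contribute points of $Z$. Those of greater index perturb the $i$-th point by $O(r)$ within $\operatorname{span}Z$. The weights sum to at most $1$. So for small $r>0$, the values of $j\bar\omega$ on $[0,1]$ lie in a compact subset of $\operatorname{ri}Z$.

For a bounded measurable family of uniformly Lipschitz functions $\omega^\sigma$, Duhamel's formula gives

$$j\int_Gk(t-s,\tau,\sigma)\,\omega^\sigma(t-s)\,d\sigma=\int_Gk(t-s,\tau,\sigma)\,j\omega^\sigma(t-s)\,d\sigma.\tag{11}$$

If $j\omega^\sigma\in Z$, the right side lies in $Z$, because $E_t1\le1$ and $0\in Z$. Taking $s=0$ and $\omega^\sigma=\omega_{\alpha(\sigma)}$, we obtain an admissible solution $y^0$.

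The point $e_s=\int_G\delta(\sigma)\omega_{\alpha(\sigma)}(s)\,d\sigma\big/\int_G\delta$ lies in $M$. We have $e_0\in\operatorname{ri}\operatorname{conv}\alpha(\overline G)\subset\operatorname{ri}M$, so $e_s\in\operatorname{ri}M$ for small $s$. The lower bound in (F1) now allows us to write

$$y^0(s,\cdot)=\psi\,\bar\omega(0)+(1-\psi)\xi,$$

where $\psi$ is a small positive multiple of $\delta$ and $\xi$ is $M$-valued.

Let $y^s$ equal $y^0$ up to time $s$, and continue it as in (11) with $\omega^\sigma=\psi(\sigma)\bar\omega+(1-\psi(\sigma))\omega_{\xi(\sigma)}$. The weight of $j\bar\omega$ in $jy^s$ is $E_{t-s}\psi=e^{-\lambda_1(t-s)}\psi$. Hence $y^s$ satisfies (10) for this $s$. The admissible solution $y=\sum_{i\ge1}2^{-i}y^{s_i}$, with $s_i\downarrow0$, satisfies (10) for all $s$. ∎

In two subcases the criterion becomes simpler. We keep $a$ autonomous and assume one of the following.

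**(A′)** Case (A) holds and $jy$ is continuous on $\overline D$.

**(B′)** We have $c\le0$, $\beta=0$ and $0\in a(\alpha(\tau))$ for all $\tau\in\overline G$.

Condition (B′) is (B) with $N=0$ and $M=\operatorname{conv}\alpha(\overline G)$. The construction above then gives the classical solution $y=E_t\alpha$.

**Theorem 3.3** *Assume (A′) or (B′). Let $x\in C(\overline D)$ satisfy (2), (3), with $Px$ locally bounded in $D$. Then $x$ is a uniform limit of admissible solutions $y+w$, where $w\in C^\infty(\overline D)$ vanishes near $t=0$. Consequently:*

*(i) condition (c) of Theorem 3.1 need only be imposed for $x=y$;*

*(ii) if $y$ is classical, the infima of $I$ over admissible and over classical solutions coincide, and (a)–(c) characterize optimality among classical solutions of any classical $\tilde x$ with bounded $P\tilde x$.*

*Proof* Put $w=x-y$. For a probability density $\varphi\in C_c^\infty(\varepsilon,2\varepsilon)$ set

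$$q_z(t',\tau')=\varphi(t-t')k(t-t',\tau,\tau'),\qquad w_\varepsilon(z)=\int_Dq_zw.$$

By (F1), $w_\varepsilon$ is smooth on $\overline D$, vanishes for $t\le\varepsilon$ and on the lateral boundary, and tends uniformly to $w$. Also $Pw_\varepsilon(z)=\int_DwP^*q_z$.

Let $\zeta_i=\zeta(it')\zeta(i\delta(\tau'))$, where $0\le\zeta\le1$ is smooth, vanishes near $0$ and equals $1$ on $[1,\infty)$. Then $\zeta_iq_z\in C_c^\infty(D)$. Since $q_z=O(\delta)$, the function $P^*(\zeta_iq_z)-\zeta_iP^*q_z$ is $O(i)$. It is supported in a layer of measure $O(1/i)$, on which $w$ tends uniformly to zero. Therefore

$$jw_\varepsilon(z)=\lim_{i\to\infty}\int_D\zeta_iq_z\,jw.\tag{12}$$

Assume (A′). The inclusion $\lambda\Gamma(z')\subset\Gamma(z)$ holds whenever

$$jy(z)+\frac{\lambda}{1-\lambda}\bigl(jy(z)-jy(z')\bigr)\in F.$$

Thus it holds for all $z,z'$ with one small $\lambda>0$. For any given $\lambda<1$, it holds when $|z-z'|<r(\lambda)$. As $\varepsilon\to0$, uniformly in $z$, the mass of $q_z$ is at most $1+o(1)$ and its mass outside this ball is $o(1)$. By (12), $jw_\varepsilon(z)\in(\lambda^{-1}+o(1))\Gamma(z)$. Hence $y+\lambda^2w_\varepsilon$ is admissible for small $\varepsilon$. Now let $\lambda\uparrow1$.

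Assume (B′). Then $jy=(y,0)$, and the semigroup property gives

$$jy(z)+\int_D\zeta_iq_z\,jw=\int_Dq_z\,(jy+\zeta_i\,jw)+jy(z)\int_t^\infty\varphi.$$

The right side is a combination of points of $\operatorname{gph}a$ with nonnegative weights of total mass at most $1$. Since $0\in\operatorname{gph}a$, it lies in $\operatorname{gph}a$. By (12), $y+w_\varepsilon$ is admissible.

For (i), note that $\Theta_s(x-\tilde x)=\Theta_s(y-\tilde x)$ for small $s$ if $x=y$ near $t=0$. The sufficiency proof gives $I(x)\ge I(\tilde x)$ for these $x$, and density gives it for all $x$. Assertion (ii) follows from density and the continuity of $I$. ∎

## 4 Duality for parabolic differential inclusions

For $u^*\in L^1$ and a conjugate triple for it, define

$$I_*(x^*,\mu,\nu,u^*)=\int_D\bigl[\langle u^*,y\rangle-g^*(u^*,z)\bigr]dz-\Delta(y)\in[-\infty,\infty).$$

The *dual problem* is to maximize $I_*$. Suppose $\beta=0$, $V=\mathbb R^n$, $\nu=0$ and $x^*\in C^{1,2}(\overline D)$. Green's formula then gives

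$$I_*=\int_D\bigl[\Omega_a(P^*x^*-u^*,x^*)-g^*(u^*,z)\bigr]dz+\int_G\langle x^*(0,\tau),\alpha(\tau)\rangle\,d\tau.$$

Up to the sign convention, this is the dual functional of [1].

**Theorem 4.1** *Let $a$ be autonomous and assume (A′) or (B′). Then $\inf I=\sup I_*$. If this value is finite, the supremum is attained, whether or not the direct problem has a solution. Every collection $(x^*,\mu,\nu,u^*)$ satisfying (a)–(c) for some admissible $\tilde x$ solves the dual problem.*

*Proof* Let $x=y+w$ be admissible, with $w=0$ near $t=0$. By (5),

$$\int_D\langle u^*,w\rangle=\int_D\bigl[\langle x^*,Pw\rangle-\langle\mu,w\rangle\bigr]-\int\langle w/\delta,d\nu\rangle\ge-\Delta(y).$$

Young's inequality gives $I(x)\ge I_*$. Theorem 3.3 extends this to all admissible $x$. If $\inf I$ is finite, choose $u^*$ from (8) and a triple from Lemma 2.3. Then (6) with $x=y$ yields

$$I_*\ge m-\int_Dg^*(u^*,z)\,dz=\inf I.$$

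Finally, assume (a)–(c) and put $w=y-\tilde x$. By (a), the first integrand of $\Delta(y)$ equals $\langle x^*,Pw\rangle-\langle\mu,w\rangle$. Let $\eta\in C_c$ and $y+\delta\eta\in\mathcal D$. For small $s$ we have $\tilde x+\chi_sw+\delta\eta\in\mathcal D$, so (b) gives

$$\int\langle\eta,d\nu\rangle\le-\int\chi_s\langle w/\delta,d\nu\rangle.$$

From (9) and (c) we get $\Delta(y)\le\int\langle u^*,w\rangle$. Thus $I_*\ge\int[\langle u^*,\tilde x\rangle-g^*(u^*,z)]=I(\tilde x)$. ∎

We finish with four examples. In all of them $G=(0,1)$, $L=\partial_\tau^2$ and $\alpha=\beta=0$.

**Example 4.1 (the subspace is needed).** Let $n=1$ and $g=-x$. Consider

$$a_1(x)=[0,\sqrt x],\qquad a_2(x)=[0,x\log(1/x)],$$

both with domain $[0,1]$ and with $a_2(0)=\{0\}$. They have the same cone of tangent directions at the origin, and hence the same LCM there.

For $a_2$, Osgood's uniqueness criterion gives $V=\{0\}$. So $0$ is the only admissible solution and is optimal. For $a_1$, the function $\varepsilon t^2\sin\pi\tau$ is admissible for small $\varepsilon$, so $0$ is not optimal. Thus no condition that involves $a$ only through its unrestricted LCM along $\tilde x$ can characterize optimality.

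**Example 4.2 (the singularity is needed).** For $a_1$ we have $V=\mathbb R$. Every admissible $x$ satisfies $x\le T\sqrt x$, and hence $x\le t^2/4$. The iteration $x\mapsto T\sqrt x$, started at $t^2/4$, decreases to the greatest admissible solution $\tilde x$. This solution is optimal, and

$$P\tilde x=\sqrt{\tilde x},\qquad\varepsilon t^2\sin\pi\tau\le\tilde x\le t^2/4.$$

Conditions (a) and (b) force $x^*\le0$, $\mu=x^*/(2\sqrt{\tilde x})$ and $\nu=0$. Put $m(t)=-\int_Gx^*h\,d\tau\ge0$. Testing (5) with $h$ times functions of $t$ gives

$$-m'\ge\frac mt+\int_Gh\,d\tau.$$

So $tm(t)$ is strictly decreasing, and $m(t)$ is at least a positive multiple of $1/t$ near $0$. No conjugate function $x^*$ is integrable on $D$.

**Example 4.3 (uniformity in (K) is needed).** Let $n=1$ and $z_0=(\frac12,\frac12)$. Put $a(x,z)=[0,1]$ for $x\le|z-z_0|^2$, and let it be empty otherwise. Let $g=-(\frac12-t)_+x$. The cone of tangent directions along $0$ is the same half-plane at every $z\ne z_0$.

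Since $x(z_0)\le0$ and the kernel is positive, all admissible solutions vanish for $t\le\frac12$. Thus $\tilde x=0$ is optimal. They do not all vanish afterwards, so the only subspace containing their values is $\mathbb R$.

Conditions (a) and (b) would give $x^*\ge0$, $\mu=0$ and a measure $\nu$ concentrated at $z_0$. By (5), for $t<\frac12$ and some constant $\kappa$,

$$x^*(t,\sigma)=\kappa\,k(\tfrac12-t,\tfrac12,\sigma)-\int_t^{1/2}(\tfrac12-r)(E_{r-t}1)(\sigma)\,dr.$$

For $\sigma$ near $\frac14$ and $t\uparrow\frac12$, the first term is exponentially small, while the integral is asymptotic to $\frac12(\frac12-t)^2$. This contradicts $x^*\ge0$.

**Example 4.4 (a linear control system).** Consider

$$Px=Ax+Bu,\qquad u\in U,\quad x\in X,$$

where $U$ is compact and convex, $X$ is closed and convex, and both contain $0$. Condition (A′) holds with $y=0$, so Theorems 3.1, 3.3 and 4.1 apply without further assumptions. When $V=\mathbb R^n$, the LCM inclusion in (a) becomes

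$$\mu\in A^{\mathsf T}x^*+N_X(\tilde x),\qquad\langle B\tilde u,x^*\rangle=\min_{u\in U}\langle Bu,x^*\rangle,$$

where $N_X$ is the normal cone. This is the minimum principle in normal form.

For instance, take $Px_1=u\in[0,1]$, $Px_2=x_1$ and $X=\{0\le x_2\le\varepsilon x_1\}$. No admissible solution stays in the interior of $X$ on $\overline D$, and at some points of $\partial X$ every velocity points outward. Nevertheless the arc $(t,t^2/2)$, $0\le t\le2\varepsilon$, shows that $V=\mathbb R^2$.
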